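# The Cost of a Stochastic Oracle in Mediator-Based Reward Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediator-based reward design gives a bandit algorithm, called the oracle, a learned low-noise reward in place of the observed one. The learned reward drifts, and it has been argued that the oracle must therefore be adversarial. We determine what is lost when the oracle, which chooses every action, is only known to have regret about $\sigma_R\sqrt{Dn}$ over $n$ stationary rounds with noise level $\sigma_R$. We work in the linear mediator model under surrogacy, with reward noise $\sigma\ge1$ and horizon $T\ge\sigma^2D^2$.

We construct a nearly minimax-optimal oracle for which no reward design improves on the raw reward by more than a logarithmic factor. More generally, a designer that freely interleaves $m\le\log_2\log_2D$ copies of such an oracle has worst-case regret $\tilde\Omega(\sigma\sqrt T\,D^{2^{-m}})$, given two mediators and at least $2^m$ actions. When the mediator noise is nondegenerate and of fixed dimension, $m-1$ scheduled restarts achieve $\tilde O(\sqrt{DT}+\sigma\sqrt T\,D^{2^{-m}})$ with every such oracle. Each extra copy thus takes the square root of the penalty. With noiseless mediators, no contexts and more actions than mediators, the number of copies needed is instead the mediator dimension, up to logarithmic factors.

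## 1. Introduction

A bandit algorithm learns from whichever reward it is shown, and the observed reward need not be the most useful one. In mobile health, a prompt may affect smoking only through stress, and stress responds far less noisily than smoking does. A variable in this position is a **mediator**. Predicting the outcome from the mediator gives a surrogate reward with the same mean and less noise (Athey et al., 2019).

Anonymous (2026) learns this prediction online and passes it to a separate bandit algorithm, the **oracle**. Suppose there are $K$ actions, $d_S$ context features, $d_M$ mediators, mediator noise $\sigma_\omega$ and reward noise $\sigma$. Under surrogacy, their regret bound is

$$\tilde O\Big(\sigma_\omega\sqrt{d_SKT}+\sigma\sqrt{(d_S+d_M)T}\Big),\tag{1}$$

whereas the raw reward gives $\tilde O(\sigma\sqrt{d_SKT})$. The appeal of the method is that the oracle can be treated as a black box. However, the learned reward changes over time. Their Section 3.2 concludes, without a lower bound, that the oracle must be adversarial.

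It is not obvious that this conclusion holds for every design. A designer could freeze its estimate, add noise to hide the drift, report false rewards to steer the oracle, or switch among several copies of it. We allow all of these and ask how much of the gain in Eq. (1) survives with a stochastic oracle.

The obstacle turns out to be **lag**. An optimal stochastic oracle can afford an error of order $\sqrt{K/t}$ at time $t$. It may therefore choose between two given actions using only its first $t/K$ observations. The designer's later knowledge then has no influence on that choice. Related work is discussed in Appendix A.

**Contributions.** Let $D$ be the coefficient in the oracle's guarantee. It is $d_SK$, up to logarithms, for an optimal oracle. We prove four results under the conditions of Sections 2 and 3.

First, with one copy of a suitable oracle, every designer has worst-case regret $\tilde\Omega(\sigma\sqrt{DT})$. This proves the black-box form of the claim above. Second, with $m\le\log_2\log_2D$ copies and at least two mediators, the lower bound is $\tilde\Omega(\sigma\sqrt T D^{2^{-m}})$. Third, scheduled restarts attain this term when the mediator noise is nondegenerate and $d_M$ is fixed. About $\log_2\log_2D$ copies then recover Eq. (1) without an adversarial oracle. Fourth, nondegeneracy cannot be dropped: with noiseless mediators, nearly $d_M$ copies can be needed for any substantial gain.

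## 2. Problem Setup

**Notation.** The actions are $0,\dots,K-1$, with $K\ge2$, and $L=\log(2d_MKT)$. The letters $c,C$ denote positive absolute constants whose values may change. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors. We write $e_i$ for a standard basis vector and $\|x\|_V^2=x^\top Vx$. A vector is $\varsigma$-sub-Gaussian if $\mathbb Ee^{v^\top x}\le e^{\varsigma^2\|v\|^2/2}$ for all $v$.

**Contextual bandit with mediators.** We use the linear model of Anonymous (2026) under surrogacy. After context $S_t$ and action $A_t$, the environment generates

$$M_t=\Gamma_{A_t}S_t+\omega_t,\qquad R_t=\theta_S^\top S_t+\theta_M^\top M_t+\epsilon_t .$$

**Assumption 1 (Bounded model).** *The sequences $(S_t)$, $(\omega_t)$ and $(\epsilon_t)$ are i.i.d. and mutually independent. The norms $\|S_t\|,\|\Gamma_a\|,\|\theta_S\|,\|\theta_M\|$ are at most 1. The noise $\omega_t$ is $\sigma_\omega$-sub-Gaussian and $\epsilon_t$ is $\sigma$-sub-Gaussian, for known $\sigma_\omega\le1\le\sigma$.*

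The **gap** of an action is the amount by which its mean reward falls below the best mean in the current context. Regret is the expected sum of the gaps over $T$ rounds. The **context-free case** has $d_S=1$ and $S_t\equiv1$.

**Stochastic oracles.** In a *stationary environment*, contexts are i.i.d. in the unit ball. The reward for $(s,a)$ is drawn independently from a fixed law with mean $\nu_a^\top s$, where $\|\nu_a\|\le2$. The environment has noise level $\sigma_R$ if every centered reward is $\sigma_R$-sub-Gaussian.

**Assumption 2 (Oracle of complexity $D$).** *The oracle is initialized with a horizon $n\le T$ and a level $\sigma_R\ge0$. In every stationary environment with that noise level, with probability at least $1-T^{-2}$, its first $n$ gaps sum to at most $\sigma_R\sqrt{Dn}+D$.*

Let $D_0\ge d_S$ be a complexity achieved by some *base oracle* with failure probability $T^{-3}$. Successive elimination gives $D_0=O(KL)$ in the context-free case. The standard analysis of SupLinUCB gives $D_0=\tilde O(d_SK)$ in general (Auer, 2002; Chu et al., 2011). Throughout, we assume

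$$T\ge D\ge4\max\{D_0,\;C_1KL\},$$

where $C_1$ is a sufficiently large absolute constant. This permits $D=\tilde\Theta(d_SK)$.

**Reward designers.** A designer holds $m$ copies of the oracle and chooses each copy's inputs at its first use. Each round proceeds as follows.

1. The designer selects a copy.
2. That copy sees $S_t$ and chooses $A_t$, which is executed.
3. The designer sees $(S_t,A_t,M_t,R_t)$ and gives that copy a number $\tilde R_t$ as its reward.

All of the designer's choices may be randomized and may depend on its entire history. It may pause, resume or abandon copies, so a restart is a special case. The protocol of Anonymous (2026) has $m=1$.

## 3. Reward Design with a Stochastic Oracle

### 3.1. A Lagged Oracle

We start from successive elimination (Even-Dar et al., 2006). Put $w(N)=4\sigma_R\sqrt{L/N}$ and $w(0)=\infty$. The **elimination routine** keeps a set of active actions, initially all of them. It also keeps a count $N_a$ and a sample mean $\hat\nu_a$ from its own plays of each action. One call plays an active action with the smallest count. It then removes every $a$ for which

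$$\hat\nu_a+w(N_a)<\max_{b\text{ active}}\big(\hat\nu_b-w(N_b)\big).$$

Fix $2\le k\le K$ and call the actions $0,\dots,k-1$ **special**. The **lag** is the integer $\lambda=\lfloor D/(C_1kL)\rfloor\ge4$.

**Algorithm 1: Lagged elimination.** Set $W_0=0$. Step $i=1,2,\dots$ consists of three rounds.

1. Call the elimination routine, and let $b_i$ be the action it plays.
2. Play the active special action that has been played least in rounds of this second type. If no special action is active, play $b_i$. Then let $W_i$ be the active special action with the highest average reward in rounds of this type. Set $W_i=0$ if $i<k$ or no special action is active.
3. If $b_i$ is special, play $W_{\lfloor i/\lambda\rfloor}$. Otherwise play $b_i$.

The **lagged oracle** runs Algorithm 1 on rounds with $S_t=e_1$, and runs the base oracle on all other rounds.

**Lemma 1 (The lag is affordable).** *In a stationary environment with constant context and noise level $\sigma_R$, the following holds with probability at least $1-T^{-3}$. In every round $u$ with $D/16<u\le T$, Algorithm 1 plays an action with gap at most $\frac14\sigma_R\sqrt{D/u}$. Moreover, the lagged oracle has complexity $D$.*

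The proof is in Appendix B. This per-round guarantee is stronger than Assumption 2. It gives an anytime regret bound, and also the bound $O(D+\sigma_R^2D/\Delta_{\min})$ when the smallest positive gap is $\Delta_{\min}$.

The lower bounds use one property of Algorithm 1, which holds whatever rewards it receives:

> **(Lag)** In the third round of step $i$, the action is either non-special or $W_{\lfloor i/\lambda\rfloor}$. The latter is a special action determined by the first $3\lfloor i/\lambda\rfloor$ rounds.

### 3.2. The Need for Restarts

Theorems 1 and 2 hold for every $\sigma_\omega\in[0,1]$, with $\omega_t\sim N(0,\sigma_\omega^2I)$ and $\epsilon_t\sim N(0,\sigma^2)$. The designer may know the oracle's code and all the matrices $\Gamma_a$.

**Theorem 1 (One copy).** *Let $d_M\ge1$ and $T\ge\sigma^2D$. There is an oracle of complexity $D$ such that every designer with one copy has regret at least*

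$$c\,\sigma\sqrt{DT/L}$$

*on some instance satisfying Assumption 1.*

Forwarding $R_t$ unchanged gives regret $O(\sigma\sqrt{DT})$. With this oracle, reward design therefore gains at most a factor $O(\sqrt L)$ in the worst case.

**Theorem 2 (Several copies).** *Let $d_M\ge2$, $2^m\le K$ and $T\ge\sigma^2D^2$. There is an oracle of complexity $D$ such that every designer with $m$ copies has regret at least*

$$\frac{c}{m\,24^m}\;\sigma\sqrt T\,\Big(\frac DL\Big)^{2^{-m}}$$

*on some instance satisfying Assumption 1.*

For $m\le\log_2\log_2D$, the prefactor loses only a power of $\log D$. Both proofs are in Appendix C.

Theorem 2 needs a richer instance than Theorem 1. If only two actions could be optimal, the designer could dedicate a copy to each. We instead encode $m$ successively finer decisions in one coordinate of $\theta_M$, and use each decision to disable one copy.

The hard instances have a constant context. In the context-free case, the lagged oracle is nearly minimax optimal for exactly this setting. For $d_S>1$, it spends on one context the slack that a worst-case guarantee allows.

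### 3.3. Regret Analysis of Scheduled Restarts

The analysis of Anonymous (2026) assumes a nonsingular design matrix. We use a related condition that does not depend on the policy.

**Assumption 3 (Nondegenerate mediator noise).** *$\operatorname{Cov}(\omega_t)\succeq\gamma^2I$ for a known $\gamma\in(0,1]$.*

Given a set of rounds, the **ridge estimate** $\hat\theta$ is obtained by regressing $R_t$ on $(S_t,M_t)$ with unit ridge penalty and projecting the mediator coefficients onto the unit ball. Let $N_0=C_2\,d_M(d_S+d_M)L/\gamma^4$, for a large absolute constant $C_2$.

**Algorithm 2: Frozen rewards with restarts.** Put

$$x_j=T\,D^{2^{1-m}-2^{1-j}},\qquad n_j=\lceil\max\{x_j,4N_0\}\rceil .$$

Run $j=1,\dots,m$ uses a fresh copy for $n_j$ rounds, or until time $T$. The copy is told the length of its run.

1. In run 1, announce noise level $4\sigma$. Toss fair coins $\xi_t\in\{0,1\}$ and report $\tilde R_t=2\xi_tR_t$. Hold out the rounds with $\xi_t=0$.
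2. In run $j\ge2$, announce noise level $\sigma_\omega$. Compute $\hat\theta$ from the held-out rounds of run $j-1$, and report $\tilde R_t=\hat\theta^\top M_t$. Hold out every round of this run.

Since $x_m=T$, the runs cover the horizon.

**Theorem 3 (Regret of Algorithm 2).** *Under Assumptions 1 and 3, with every oracle of complexity $D$, Algorithm 2 has regret at most*

$$Cm\left(\sigma_\omega\sqrt{DT}+\frac{\sqrt{d_ML}}{\gamma}\,\sigma\sqrt T\,D^{2^{-m}}+D+N_0\right).$$

The proof is in Appendix D. For fixed $d_M$ and $\gamma$, the second term matches Theorem 2 up to logarithmic factors when $m\le\log_2\log_2D$. Adaptive switching and nonlinear rewards therefore cannot improve this term polynomially.

Taking $m=\lceil\log_2\log_2D\rceil$ makes $D^{2^{-m}}\le2$. With an optimal stochastic oracle and fixed $d_M,\gamma$, this recovers Eq. (1), and it removes $d_S$ from the term that multiplies $\sigma$.

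**Corollary 1 (Minimax rate).** *Consider the context-free case with fixed $d_M\ge2$, fixed $\gamma$, $\sigma_\omega=1$ and $D=\Theta(KL)$. Let $T\ge\sigma^2D^2$ and $1\le m\le\log_2\log_2K$. The best regret that a designer with $m$ copies can guarantee under Assumptions 1–3 is*

$$\tilde\Theta\Big(\sqrt{KT}+\sigma\sqrt T\,K^{2^{-m}}\Big).$$

*Proof.* Apply Theorems 2 and 3. For the remaining lower bound, take $\theta_M=e_1$ and let the actions shift only the first mediator. This embeds a $K$-armed bandit with unit Gaussian noise and means in $[0,1]$. Its minimax regret is at least $\sqrt{(K-1)T}/27$ (Lattimore & Szepesvári, 2020, Theorem 15.2). ∎

The next result marks two limits of the lower bounds. It is also proved in Appendix D.

**Proposition 1.** *Let Assumptions 1 and 3 hold, with $d_M$ and $\gamma$ fixed.*

*(a) In the context-free case, one copy of Exp3 suffices for regret $\tilde O(\sqrt{KT}+\sigma\sqrt T)$. So does one copy of UCB, if the designed reward includes an optimistic bonus.*

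*(b) If $d_M=1$, two copies of any oracle of complexity $D$ suffice for regret $\tilde O(\sqrt{DT}+\sigma\sqrt T)$.*

Part (a) and Theorem 1 separate adversarial guarantees from stochastic ones. Part (a) also shows that a particular stochastic algorithm can work, through properties that its regret bound does not express. Part (b) shows that Theorem 2 needs two mediators.

### 3.4. Noiseless Mediators

Under Assumption 3, every action reveals something about every coordinate of $\theta_M$. Without it, the designer must also use its copies to direct exploration.

**Theorem 4 (Noiseless mediators).** *Consider the context-free case with $\omega_t\equiv0$ and $T\ge\sigma^2D^2$.*

*(a) There is an oracle of complexity $D$ with the following property. If $4m(1+\log_2T)\le\min\{d_M,K\}$, every designer with $m$ copies has regret at least $c\,\sigma\sqrt{DT/L}$ on some instance satisfying Assumption 1.*

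*(b) Some designer with $\tilde O(d_M)$ copies has regret $\tilde O(\sigma\sqrt{d_MT}+d_MD)$ with every oracle of complexity $D$.*

The proof is in Appendix E. Mediator noise can thus reduce the number of copies needed from nearly $d_M$ to order $\log\log D$.

## 4. A Worked Example

Take the context-free case with $d_M=2$, standard Gaussian mediator noise, $\sigma=\sqrt K$, $T=K^4$ and $D=\Theta(K\log K)$. The rate in Eq. (1) is then $\sqrt{KT}$. Corollary 1 and Proposition 1 give the following worst-case rates, up to logarithmic factors.

| Available to the designer | Best regret divided by $\sqrt{KT}$ |
|---|---|
| One copy of a black-box stochastic oracle | $K^{1/2}$ |
| Two copies | $K^{1/4}$ |
| Three copies | $K^{1/8}$ |
| $\lfloor\log_2\log_2K\rfloor$ copies | $1$ |
| One copy of Exp3 | $1$ |

The first row is also what the raw reward achieves. Coming within a fixed power of $\log K$ of Eq. (1) requires $2^{-m}\log K=O(\log\log K)$. In this example, $(1+o(1))\log_2\log K$ copies are therefore necessary and sufficient.

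## 5. Conclusion

A worst-case stochastic regret guarantee does not by itself let an oracle benefit from a learned reward, because it permits the oracle to act on old data. Restarts repair this, and Theorems 2 and 3 give the rate of repair up to logarithmic factors for fixed $d_M\ge2$ and nondegenerate mediator noise.

Our bounds do not match in their dependence on $d_M$ and $\gamma$. The lower bounds also do not cover oracles required to satisfy an action-by-action bound of order $\sum_a\sigma_R^2\log T/\Delta_a$. Whether that stronger guarantee makes one copy sufficient remains open.

## A. Related Work

**Bandits with Mediators.** The closest work is Anonymous (2026), whose model and protocol we use. Bilodeau et al. (2022) and Liu et al. (2024) study adaptation to post-action variables that may or may not separate the action from the reward. Lee & Kosorok (2026) study when to acquire the primary outcome after seeing a surrogate. In those three papers the learner chooses its own actions. We know of no earlier lower bound for a mediator-based designer that acts only through a stochastic oracle.

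**Batches and Switches.** The recursion $x_j^2\propto x_{j-1}$ behind our schedule comes from batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). Forcing one decision at each scale is also the idea behind lower bounds for batches and switching budgets (Gao et al., 2019; Simchi-Levi & Xu, 2019). Those results restrict how often the learner can adapt, and the penalty is a power of $T$. Our designer may change rewards and copies in every round. The restriction has to be derived from the oracle's behavior, and the penalty is a power of $D$.

**Black-Box Reductions.** Existing reductions often ask more of a base algorithm than low regret. Agarwal et al. (2017) require stability, and Wei & Luo (2021) require optimistic estimates. Theorem 1 shows that reward design also needs some additional property.

**Altered Rewards.** Jun et al. (2018) steer bandit algorithms by changing their rewards. Lykouris et al. (2018) observe that elimination is vulnerable to early corruption, which is the closest precedent for our lagged oracle. There, the party changing the rewards is hostile. Here it is trying to help, and the lower bound must cover all of its strategies.

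## B. Proof of Lemma 1

Consider the event that, for every action and every $N\le T$, the mean of its first $N$ samples is within $w(N)$ of its true mean. We require this separately for rounds of the first and second types. By a union bound, it fails with probability at most $4KTe^{-8L}\le T^{-3}$.

On this event a best action is never removed. If all active actions have at least $N$ samples in the routine, the removal rule shows that each has gap at most $4w(N)$. After $i$ calls, every active action has at least $\lfloor i/K\rfloor$ samples. Hence

$$\text{every action active after $i$ calls has gap at most }4w(\lfloor i/K\rfloor).\tag{2}$$

The first two actions of step $i$ were active after $i-1$ calls, so Eq. (2) applies to them. It also applies to the third action when $b_i$ is non-special.

Suppose that $b_i$ is special, and put $j=\lfloor i/\lambda\rfloor<i$. Then $b_i$ was active at the end of step $j$. Every special action active at that time had at least $\lfloor j/k\rfloor$ samples of the second type. For $j\ge k$, the mean of $W_j$ is therefore at least the mean of $b_i$ minus $2w(\lfloor j/k\rfloor)$.

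Let $u>D/16$ be a round of step $i$. For large $C_1$ we have $i\ge4\max\{K,k\lambda\}$. The gap in round $u$ is then at most

$$4w\Big(\frac i{2K}\Big)+2w\Big(\frac i{2k\lambda}\Big)\le C\sigma_R\sqrt{\frac{(K+k\lambda)L}{u}}\le\frac{\sigma_R}4\sqrt{\frac Du}.$$

The last inequality uses $(K+k\lambda)L\le2D/C_1$.

All gaps are at most 4, so the first $n$ gaps of Algorithm 1 sum to at most $\frac12\sigma_R\sqrt{Dn}+D/4$. The rounds with $S_t\ne e_1$ form a stationary environment for the base oracle. Since $D_0\le D/4$, their gaps obey the same bound. Adding the two bounds and the two failure probabilities proves Assumption 2. ∎

## C. Proofs of Theorems 1 and 2

In both proofs $S_t\equiv e_1$, $\theta_S=0$ and $\Gamma_a=\mu_ae_1^\top$, so the oracle always runs Algorithm 1.

We use one information bound. Suppose two instances differ only by $\delta$ in the first coordinate of $\theta_M$. The mediator has the same conditional law in both, and its first coordinate has second moment at most 2. By the chain rule, the laws of the first $t$ rounds satisfy

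$$\mathrm{KL}\le t\delta^2/\sigma^2,\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2}.\tag{3}$$

This includes the designer's internal randomness and all rewards that it reports.

### C.1. One Copy

Use the lagged oracle with $k=2$. Let $\mu_0=e_1$, $\mu_1=-e_1$, and $\mu_a=0$ otherwise. Draw the sign of $\theta_M=\pm\Delta e_1$ uniformly, where

$$\Delta=\frac\sigma4\sqrt{\lambda/T}\le1 .$$

Exactly one special action is optimal. Every other action has gap at least $\Delta$.

For $i\le T/3$, the action $W_{\lfloor i/\lambda\rfloor}$ is determined by the first $T/\lambda$ rounds. By Eq. (3), the two laws of these rounds have total variation distance at most $1/2$. So this action is suboptimal with probability at least $1/4$.

By (Lag), the average regret over the two instances is at least $\lfloor T/3\rfloor\Delta/4\ge c\sigma\sqrt{DT/L}$. ∎

### C.2. Several Copies

**Proof sketch.** The best action has $m$ unknown bits. We label the copies in the order in which they accumulate experience. When a copy receives label $j$, its lagged choices are already fixed far into the future, but bit $j$ cannot yet be estimated. With probability about $2^{-m}$, every labeled copy has guessed its bit wrongly. The horizon is long enough that some copy must then carry out its mistaken choices.

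**Scales.** Use the lagged oracle with $k=2^m$. Define

$$\Lambda=\frac T{3m}\lambda^{2^{1-m}},\qquad x_j=\Lambda\lambda^{-2^{1-j}}\quad(0\le j\le m),\qquad n_j=\lfloor x_j\rfloor .$$

These symbols are local to this proof. The sequence $x_j$ is increasing, and

$$x_m=\frac T{3m},\qquad x_j^2=\Lambda x_{j-1},\qquad \frac{x_j}\lambda\le x_{j-1}.\tag{4}$$

Since $\lambda\le D/2^m$ and $T\ge\sigma^2D^2$, we have $x_0\ge T/(3m\lambda^2)\ge\sigma^2\ge1$. In particular, $n_j\ge x_j/2$. Put

$$\eta=2^{-m-1},\qquad \Delta_j=\frac{3^{-j}\eta\,\sigma}{\sqrt{m\,x_{j-1}}}\quad(1\le j\le m).$$

Then $\Delta_1\le1/12$ and $\Delta_{j+1}\le\Delta_j/3$.

**Instances.** Write a special action $i$ in binary as $i_1\cdots i_m$, with the most significant bit first. Set $g_i=\sum_j i_j\Delta_j$. The numbers $g_i$ increase with $i$ and lie in $[0,1/8]$. If $i$ and $y$ differ in bit $j$, then

$$|g_i-g_y|\ge\Delta_j/2.\tag{5}$$

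To see this, consider the first bit $j'\le j$ in which they differ. All later bits together contribute at most $\Delta_{j'}/2$.

We use only two mediator coordinates and set the means and coefficients of the others to zero. For special actions, let

$$\mu_i=2^{-m-1}\Big(i,\;-\sum_{l<i}(g_l+g_{l+1})\Big).$$

For all other actions, let $\mu_a=(0,-1)$. Draw $y$ uniformly from the special actions, and set $\theta_M=(g_y,\tfrac12)$. All these vectors have norm at most 1.

The mean rewards $\rho(i)=\theta_M^\top\mu_i$ of the special actions satisfy $\rho(0)=0$ and

$$\rho(i+1)-\rho(i)=2^{-m-1}\Big(g_y-\frac{g_i+g_{i+1}}2\Big).$$

So $\rho$ increases up to $y$ and decreases afterwards. Keeping only the last increment on the path from $y$ to $i$ gives

$$\rho(y)-\rho(i)\ge2^{-m-2}|g_i-g_y|.$$

Non-special actions have mean $-1/2$, and hence gap at least $1/2$. Together with Eq. (5), this shows:

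> **(Gap)** An action that is non-special, or that differs from $y$ in bit $j$, has gap at least $2^{-m-3}\Delta_j$.

**Labeling the copies.** We define labels from the history, for the analysis only. For $j=1,\dots,m$ in turn, wait until an unlabeled copy has played $3\lfloor n_j/\lambda\rfloor$ rounds, and give it label $j$. The wait may have length zero, and ties are broken by index. The thresholds are nondecreasing, so no unlabeled copy exceeds the current threshold.

A **breach** occurs when a copy with label $j$ completes $3n_j$ rounds. We stop labeling at the first breach. Before a breach, every copy has played fewer than $3n_m\le T/m$ rounds. A breach therefore occurs by time $T$.

When a copy receives label $j$, all its actions $W_{\lfloor i/\lambda\rfloor}$ with $i\le n_j$ are determined. Let $z_j$ be the majority value of their $j$-th bits, with ties resolved as 0. If a breach occurs before label $j$ is assigned, put $z_j=0$.

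Up to the time at which $z_j$ is defined, each previously labeled copy has played at most $3x_{j-1}$ rounds. Each other copy has played at most $3n_j/\lambda\le3x_{j-1}$ rounds, by Eq. (4). Therefore

$$z_1,\dots,z_j\text{ are determined by the first }3m\,x_{j-1}\text{ rounds.}\tag{6}$$

**All guesses can be wrong.** Let $G_j$ be the event that $z_l\ne y_l$ for every $l\le j$. Let $G_0$ be the sure event.

Fix all bits of $y$ except $y_j$. Let $P_0$ and $P_1$ be the laws of the first $\lfloor3mx_{j-1}\rfloor$ rounds for the two values of this bit. Equation (3) gives

$$\mathrm{KL}\le3m\,x_{j-1}\Delta_j^2/\sigma^2\le\eta^2,$$

so $\mathrm{TV}(P_0,P_1)\le\eta$. The mixture $\bar P=(P_0+P_1)/2$ is within $\eta/2$ of each law.

By Eq. (6), both $G_{j-1}$ and $z_j$ are determined by these rounds and the fixed bits. The conditional probability of $G_j$ is thus

$$\tfrac12P_0(G_{j-1},z_j=1)+\tfrac12P_1(G_{j-1},z_j=0)\ge\tfrac12\big(\bar P(G_{j-1})-\eta\big).$$

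Averaging over the fixed bits gives $\mathbb P(G_j)\ge\frac12(\mathbb P(G_{j-1})-\eta)$. By induction,

$$\mathbb P(G_m)\ge2^{-m}-\eta=2^{-m-1}.$$

**Regret.** Suppose that $G_m$ holds, and let $j$ be the label of the first copy to breach. This copy has completed $n_j$ steps. In at least half of them, $W_{\lfloor i/\lambda\rfloor}$ has $j$-th bit $z_j\ne y_j$.

By (Lag) and (Gap), the third round of each such step has gap at least $2^{-m-3}\Delta_j$. The sum of the gaps is therefore at least

$$\frac{x_j}4\,2^{-m-3}\Delta_j=2^{-m-5}\,3^{-j}\eta\,\sigma\sqrt{\Lambda/m},$$

where we used Eq. (4). Multiplying by $\mathbb P(G_m)$ shows that the regret, averaged over $y$, is at least

$$\frac{2^{-7}}{\sqrt3\,m\,24^m}\;\sigma\sqrt T\,\lambda^{2^{-m}} .$$

Finally, $\lambda\ge D/(2C_1kL)$ and $k^{1/k}\le2$, so $\lambda^{2^{-m}}\ge c(D/L)^{2^{-m}}$. Some $y$ attains at least the average. ∎

## D. Proofs of Theorem 3 and Proposition 1

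### D.1. Estimation Error

We use the self-normalized bound of Abbasi-Yadkori et al. (2011, Theorem 1). Let $F_t$ be predictable vectors and let $\zeta_t$ be conditionally $\varsigma$-sub-Gaussian. Put $U=I+\sum_tF_tF_t^\top$. Then, with probability at least $1-\delta$,

$$\Big\|\sum_tF_t\zeta_t\Big\|_{U^{-1}}^2\le\varsigma^2\big(\log\det U+2\log(1/\delta)\big).\tag{7}$$

**Lemma 2.** *Let Assumptions 1 and 3 hold, and fix a set of $N\ge N_0$ rounds. Suppose that either (a) the actions in these rounds do not depend on their reward noises $\epsilon_t$, or (b) $d_S=1$. With probability at least $1-T^{-2}$, the ridge estimate from these rounds satisfies*

$$\|\hat\theta-\theta_M\|\le\frac{C\sigma\sqrt{d_ML}}{\gamma\sqrt N}.$$

*Proof.* All sums range over the given rounds. Constants are chosen so that the failure probabilities below sum to at most $T^{-2}$.

Put $X_t=(S_t,M_t)$ and $V=I+\sum X_tX_t^\top$. Let $H$ be the Schur complement of the context block of $V$. Thus

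$$v^\top Hv=\min_\beta\|(\beta,v)\|_V^2,$$

and $H^{-1}$ is the mediator block of $V^{-1}$. We first bound $H$ from below.

Bernstein's inequality bounds each entry of $N^{-1}\sum\omega_t\omega_t^\top-\operatorname{Cov}(\omega_t)$ by $C\sqrt{L/N}$. Since $N\ge N_0$, it follows that $\sum\omega_t\omega_t^\top\succeq\frac12N\gamma^2I$.

Apply Eq. (7) to $F_t=(S_t,\Gamma_{A_t}S_t)$ and to each coordinate of $\omega_t$. For every unit vector $v$ and every $\beta$, writing $z=(\beta,v)$, we obtain

$$\Big|\sum(z^\top F_t)(v^\top\omega_t)\Big|\le B\|z\|_U,\qquad B^2=Cd_M(d_S+d_M)L .$$

Since $z^\top X_t=z^\top F_t+v^\top\omega_t$,

$$\|z\|_V^2\ge\sum(v^\top\omega_t)^2-2B\|z\|_U+\|z\|_U^2\ge\tfrac12N\gamma^2-B^2\ge\tfrac14N\gamma^2 .$$

Hence $H\succeq\frac14N\gamma^2I$.

Before projection, the error of the full ridge vector is $V^{-1}(\sum X_t\epsilon_t-\theta)$, where $\theta=(\theta_S,\theta_M)$.

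In case (a), condition on the design. Mediator coordinate $i$ of the error has bias at most $\sqrt{2(H^{-1})_{ii}}$, and its noise is $\sigma\sqrt{(H^{-1})_{ii}}$-sub-Gaussian. A union bound over the coordinates proves the claim.

In case (b), all $\|X_t\|^2$ are at most $Cd_ML$ with high probability. Equation (7), applied to $X_t$ and $\epsilon_t$, bounds the $V$-norm of the error by $C\sigma\sqrt{d_ML}$. This also bounds the $H$-norm of its mediator block, which proves the claim.

Projection onto the unit ball cannot increase the error. ∎

### D.2. Proof of Theorem 3

Put $\Lambda=TD^{2^{1-m}}$. The schedule of Algorithm 2 satisfies $Dx_1=\Lambda$ and $x_j^2=\Lambda x_{j-1}$.

True gaps are at most 2, so a run with $x_j<4N_0$ costs $O(N_0)$. Every other run has length at most $2x_j$.

In run 1, the reported reward has mean $(\theta_S+\Gamma_a^\top\theta_M)^\top S_t$, which is the true mean. Its centered version is sub-Gaussian with variance proxy at most $8\sigma^2+4\le(4\sigma)^2$. Assumption 2 bounds the cost of this run by $C\sigma\sqrt\Lambda+D$.

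Now let $j\ge2$. The preceding run has at least $n_{j-1}/4\ge\max\{N_0,x_{j-1}/4\}$ held-out rounds. For $j=2$ this fails with probability at most $e^{-n_1/8}\le T^{-2}$, and we condition on the coins. The oracle never sees the reward noise of a held-out round, so Lemma 2(a) applies.

Conditionally on $\hat\theta$, run $j$ is stationary, with $\nu_a=\Gamma_a^\top\hat\theta$ and noise level $\sigma_\omega$. Each true gap exceeds the corresponding gap in this environment by at most $2\|\hat\theta-\theta_M\|$. The run therefore costs at most

$$\sigma_\omega\sqrt{DT}+D+\frac{C\sigma\sqrt{d_ML}}\gamma\cdot\frac{x_j}{\sqrt{x_{j-1}}}=\sigma_\omega\sqrt{DT}+D+\frac{C\sigma\sqrt{d_ML\,\Lambda}}\gamma .$$

Sum over the runs and use $\sqrt\Lambda=\sqrt TD^{2^{-m}}$. The failure events contribute $O(m)$. ∎

### D.3. Proof of Proposition 1

**(a)** Let $\hat\theta_t$ be the ridge estimate from the first $t-1$ rounds. Let $\beta_t$ be the smaller of 2 and the bound in Lemma 2, with $\beta_t=2$ when $t-1<N_0$. With probability at least $1-1/T$, we have $\|\hat\theta_t-\theta_M\|\le\beta_t$ for all $t$. Also, $\sum_t\beta_t=\tilde O(\sigma\sqrt T)$.

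For Exp3, report $\hat\theta_t^\top M_t$ clipped to $[-C\sqrt L,C\sqrt L]$. Clipping changes each conditional mean by at most $1/T$. For adaptively chosen rewards in a unit interval, Exp3 has expected regret at most $\sqrt{2KT\log K}$ against each fixed action (Bubeck & Cesa-Bianchi, 2012, Theorem 3.1). After rescaling, the true regret is at most $\tilde O(\sqrt{KT})+2\sum_t\beta_t$.

For UCB, report $\hat\theta_t^\top M_t+\beta_t$, and use the confidence radius $C\sqrt{L/N}$ after $N$ plays. Put $\rho_a=\theta_M^\top\Gamma_a$. The report has conditional mean in $[\rho_a,\rho_a+2\beta_t]$ and 1-sub-Gaussian noise. With high probability, the index of a best action is always at least $\max_b\rho_b$.

Suppose action $a$ is played $N+1$ times. Comparing indices at its last play gives

$$N\big(\max_b\rho_b-\rho_a\big)\le2\sum_{t:A_t=a}\beta_t+C\sqrt{LN}.$$

Summing over the actions proves the claim.

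**(b)** Report $M_t$ to the first copy. Its actions do not depend on the reward noise, so Lemma 2(a) applies at every time after $N_0$. Once the resulting confidence interval for $\theta_M$ lies below zero, switch permanently to a second copy and report $-M_t$.

With probability at least $1-1/T$, all the intervals are valid. There is then no switch if $\theta_M\ge0$. If $\theta_M<0$, the first copy is used for at most $\min\{T,\;N_0+\tilde O(\sigma^2/\theta_M^2)\}$ rounds, each costing at most $2|\theta_M|$. Their total cost is $\tilde O(N_0+\sigma\sqrt T)$. A copy that receives the correct sign costs at most $\sqrt{DT}+D$. Since $d_S\le D\le T$, the claim follows. ∎

## E. Proof of Theorem 4

### E.1. Lower Bound

**The oracle.** Put $\lambda=D/(C_1L)\ge4$. Epoch $e\ge0$ consists of the oracle's rounds $2^e,\dots,2^{e+1}-1$. During this epoch, it calls the elimination routine while some active action has fewer than $2^e/\lambda$ samples. For the rest of the epoch it plays the active action of smallest index, which we call the *leader*.

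By Eq. (2), the calls to the routine cost at most $C\sigma_R\sqrt{KLn}+CK$ over $n$ rounds. The leader in epoch $e$ has gap at most $4w(2^e/\lambda)$, so the other rounds cost at most $C\sigma_R\sqrt{\lambda Ln}$. For large $C_1$, the oracle therefore has complexity $D$.

Whatever rewards it receives, a copy has at most $1+\log_2T$ leaders. In its first $u$ rounds, the routine plays each action at most $u/\lambda+1$ times. Across all copies, every action that is never a leader is therefore played at most

$$N=\lfloor T/\lambda\rfloor+m$$

times. Our assumptions give $\sigma^2\le N\le2T/\lambda\le T/2$.

**The instances.** Let $k=\min\{d_M,K\}$. Give $k$ actions distinct standard basis vectors as mediators, and give the other actions mediator zero. Take $\theta_S=0$ and $\epsilon_t\sim N(0,\sigma^2)$.

At most $k/4$ actions ever become leaders. Under $\theta_M=0$, some action $a$ among the chosen $k$ is therefore played at most $N$ times with probability at least $3/4$.

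Now let $\theta_M$ be $\Delta=\sigma/(2\sqrt N)$ times the mediator of $a$. Only the reward law of $a$ changes. The event that $a$ is played at most $N$ times depends only on its first $N$ rewards and on randomness whose law is unchanged. These $N$ rewards have KL divergence $1/8$ between the two instances, so the event retains probability at least $1/2$.

The regret is thus at least $\frac12\Delta(T-N)\ge c\sigma\sqrt{DT/L}$. ∎

### E.2. Upper Bound

Run one copy for $\lfloor D\rfloor+1$ rounds, announcing noise level 0 and always reporting 0. It plays any given action $a$ with probability at least $1-T^{-2}$. Indeed, whenever it omits $a$, it behaves identically in the environment where only $a$ pays 1, and there its gaps sum to more than $D$. With probability at least $1-1/T$, this run therefore reveals all the mediator vectors.

The problem is now a linear bandit with known features in dimension $p=d_M+1$. We use phased elimination with designs of small support (Lattimore et al., 2020, Sections 4–5). For unit sub-Gaussian noise and means in $[0,1]$, it has regret $O(\sqrt{pT\log(KT)})$. It uses $O(\log T)$ phases and plays $\tilde O(p)$ distinct actions in each. Shifting and rescaling our rewards multiplies its regret by $O(\sigma)$.

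Dedicate one copy to each distinct action $a$ that this algorithm requests. Initialize that copy with horizon $T$ and noise level 0, and always report $\mathbf 1\{A_t=a\}$ to it. With probability at least $1-T^{-2}$, it plays other actions at most $D$ times in total.

To serve a request for $a$, use its copy until $a$ is played, and pass that round's true reward to phased elimination. This takes $\tilde O(d_M)$ copies and adds $\tilde O(d_MD)$ regret. ∎
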